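# A short proof that curvature guarantees variance on patches of quantum landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum loss landscape that is flat on average can still vary appreciably near special points. Mhiri et al. proved that curvature at one point is enough: the loss variance on a small hypercube of half-width $r$ around that point is at least of order $r^4$. Their proof controls an infinite Taylor series and treats uncorrelated and correlated parameters separately. Here we obtain both cases, with the original radii and constants, from one elementary inequality for functions with four derivatives. Concretely, we project the loss onto one quadratic per parameter, integrate by parts, and move the parameters to the center one at a time. The same inequality gives wider patches and, for a Trotterized Hamiltonian variational ansatz, a variance of the largest possible order.

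## I. Introduction

Warm starts are a leading proposal for training variational quantum circuits in the presence of barren plateaus [2]. Rather than drawing the parameters from the whole landscape, one draws them from a small patch around a promising point. For this to help, the loss must vary measurably over the patch.

Guarantees of this kind were first found for particular circuits and centers, for example in Refs. [3, 4]. Mhiri, Puig, Lerch, Rudolph, Chotibut, Thanasilp and Holmes [1] then proved a general one. For $n$ qubits and $m$ parameters, an inverse-polynomial second derivative at any point forces an inverse-polynomial variance on a patch of half-width $1/(\sqrt m\,\mathrm{poly}(n))$. Their proof uses eleven auxiliary results, followed by two separate five-step arguments.

In this work, we prove the same theorem from two short lemmas. The only outside tools are Bessel's inequality and Taylor's theorem with a second-order remainder. We recover both formal versions, Theorems 3 and 4 of Ref. [1], including the refined bound in terms of effective frequencies. The complete proof is in Appendices B and C.

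The argument also gives somewhat more. Every parameter contributes to the bound even when gates share parameters, and the squared radius can be taken linear in the curvature. Finally, we use it to improve one of the applications in Ref. [1].

## II. Preliminaries

*Losses and circuits.* For an $n$-qubit state $\rho$ and a Hermitian observable $O$, let

$$
\mathcal L(\theta)=\mathrm{Tr}[\rho\,O_\theta],\qquad O_\theta=U^\dagger(\theta)OU(\theta),\qquad U(\theta)=\prod_{l=1}^{M}V_l\,e^{-i\theta_{\mathcal S(l)}H_l}. \tag{1}
$$

The $V_l$ are fixed unitaries and the $H_l$ are Hermitian. The factor $l=1$ is leftmost, so it is the closest to the observable. The map $\mathcal S:\{1,\dots,M\}\to\{1,\dots,m\}$ says which parameter drives each gate. We call the circuit *uncorrelated* if $m=M$ and $\mathcal S(l)=l$. Since the generators are arbitrary, this includes the spatially correlated circuits of Ref. [1].

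*Curvatures and frequencies.* Fix a center $\phi\in\mathbb R^m$ and write $\partial_p=\partial/\partial\theta_p$. The curvature and the maximal frequency of the parameter $\theta_p$ are

$$
c_p=|\partial_p^2\mathcal L(\phi)|,\qquad \omega_p=\sum_{l\in\mathcal S^{-1}(p)}\omega(H_l), \tag{2}
$$

where $\omega(H)=\lambda_{\max}(H)-\lambda_{\min}(H)$. All norms are operator norms.

*Guarantees on patches.* We write $\mathrm{Var}_r[\mathcal L]$ for the variance of the loss when $\theta$ is uniform on $\phi+[-r,r]^m$. To bound it, Ref. [1] first splits it into conditional one-parameter variances. Each of these is expanded in a double power series, whose tail is majorized, summed in closed form and estimated numerically. The remaining parameters are then averaged out by an operator recursion, with one recursion for each type of circuit.

Lerch et al. [5] later covered non-linear losses, by what they describe as an extension of those techniques, and Lee and Kim [6] applied that version. References [7, 8] give variance bounds specific to adiabatic warm starts. We know of no earlier proof of the general theorem by a different route.

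## III. Main results

### A. Overview of the argument

The proof combines three familiar ideas.

1. **Projection.** The variance is at least the squared norm of the projection of the loss onto the second Legendre polynomials of the parameters. Integration by parts turns each coefficient into an average of a second derivative. In one variable, this is the $k=2$ term of a bound of Afendras, Papadatos and Papathanasiou [9, Example 4.7], whose Gaussian counterpart is due to Houdré and Kagan [10]. Multivariate projections of this kind are standard in sensitivity analysis [11].
2. **Replacement.** The averaged second derivative is compared with its value at the center by changing one coordinate at a time. This is Lindeberg's device [12], and the recursions of Ref. [1] are operator forms of it.
3. **Commutators.** Differentiating a gate inserts a commutator, while the gates themselves preserve norms. Reference [1] relies on these facts as well.

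Our contribution is to see that the first idea replaces both the variance decomposition and the whole series analysis. It leaves an expression linear in the loss, so a single scalar replacement argument handles every parameter and both types of circuit. All three steps are proved below.

### B. Warm up: one parameter

Let $t$ be uniform on $[-r,r]$ and consider the weight

$$
w(t)=\frac{15}{8}\Big(1-\frac{t^2}{r^2}\Big)^2 . \tag{3}
$$

It is non-negative, has mean one, and vanishes together with $w'$ at both endpoints. Its second derivative has mean zero and variance $45/r^4$. For a smooth function $f$, Cauchy–Schwarz and two integrations by parts give

$$
\mathrm{Var}[f]\ \ge\ \frac{r^4}{45}\,\big(\mathbb E[w''f]\big)^2=\frac{r^4}{45}\,\big(\mathbb E[wf'']\big)^2 .
$$

The factor $r^4/45$ of Ref. [1] thus appears with no remainder term. It only remains to compare the weighted average $\mathbb E[wf'']$ with $f''(0)$.

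### C. General variance lower bound

With $m$ parameters, the same reasoning shows that for every $r>0$,

$$
\mathrm{Var}_r[\mathcal L]\ \ge\ \frac{r^4}{45}\sum_{p=1}^m\Big(c_p-\frac{r^2}{6}\sum_{q=1}^mK_{pq}\Big)_+^2 . \tag{4}
$$

Here $u_+=\max(u,0)$, and $K_{pq}$ is the maximum of $|\partial_p^2\partial_q^2\mathcal L|$ on the slice of the patch where the first $q-1$ parameters sit at the center. Equation (4) is Lemma 1. Lemma 2 bounds $K_{pq}$ by the frequencies of the circuit. Together they give the main theorem of Ref. [1].

**Theorem 1** (Curvature guarantees variance, Informal). *Take a loss as in Eq. (1), with $\|O\|$ and all $\omega_q$ polynomially bounded in $n$, and any center $\phi$. Suppose that $c_p\in\Omega(1/\mathrm{poly}(n))$ for some $p$. Then*

$$
\mathrm{Var}_r[\mathcal L]\ge \frac{c_p^2}{72}\,r^4
$$

*for every $r$ up to a radius in $\Theta\big(1/(\sqrt m\,\mathrm{poly}(n))\big)$.*

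The formal version is Theorem 2 in Appendix C. Its explicit inequalities need no growth assumptions.

### D. Wider patches

The radius in Theorem 2 is chosen to match Ref. [1], but Eq. (4) allows a larger one.

**Corollary 1** (Wider patches). *For any loss as in Eq. (1) and any set $\Lambda$ of parameter indices,*

$$
\mathrm{Var}_r[\mathcal L]\ge\frac{r^4}{72}\sum_{p\in\Lambda}c_p^2
$$

*whenever $r^2\sum_qK_{pq}\le c_p$ for all $p\in\Lambda$. In particular, it suffices that*

$$
r^2\,\|O\|\,\omega_p^2\sum_{q=1}^m\omega_q^2\le c_p\qquad\text{for all }p\in\Lambda. \tag{5}
$$

By comparison, the squared radius of Ref. [1] for correlated circuits is quadratic in $c_p$ when $c_p$ is small, and the variance bound there keeps only one parameter.

### E. Application to a Trotterized ansatz

Consider the Hamiltonian variational ansatz in which a constant number of local generators is repeated $L$ times with the same angles.

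**Proposition 1** (Trotterized ansatz, Informal). *Let $O$ be a sum of $N_O$ local Pauli strings, and suppose that some curvature at $\phi=0$ is of order $N_OL^2$. Then there is a radius $r\in\Theta(1/L)$ at which $\mathrm{Var}_r[\mathcal L]\in\Theta(N_O^2)$.*

The formal statement and proof are in Appendix D. Reference [1] makes the same curvature assumption and verifies it for the Heisenberg chain. There it obtains the radius $\Theta(1/(Ln^3))$ and the variance $\Omega(n^{-10})$, whereas Proposition 1 gives $\Theta(1/L)$ and $\Theta(n^2)$. For $L\propto n$, the new scalings are $M^{-1}$ and $M^2$. They are close to the fits $M^{-0.88}$ and $M^{1.74}$ that Ref. [1] reports for the position and height of the variance peak.

## IV. Discussion

The passage from curvature to variance requires only four derivatives of the loss. Quantum mechanics enters through Lemma 2 alone, so Eq. (4) applies unchanged to smooth non-linear losses. Its constant $1/45$ cannot be raised, because equality holds for every function $\sum_p a_p(\theta_p-\phi_p)^2$.

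As in Ref. [1], the guarantee concerns the variance on a hypercube. It does not say how to find a center with curvature, or whether an optimizer started there will reach a good minimum.

# Appendix

## Appendix A: Notation

| Symbol | Definition |
|---|---|
| $c_p$, $\omega_p$ | Curvature at $\phi$ and maximal frequency, Eq. (2). |
| $e_q$ | $\Vert\partial_q^2O_\theta\Vert$ at $\theta=\phi$. This is the squared effective frequency $[\omega_q^{(\mathrm{eff})}(\phi)]^2$ of Ref. [1]. |
| $e_{pq}$ | $\Vert\partial_p^2\partial_q^2O_\theta\Vert$ at $\theta=\phi$. This is $[\widetilde\omega_{p,q}^{(\mathrm{eff})}(\phi)]^2$ in Ref. [1]. |
| $Q_q$ | The slice $\{x\in[-r,r]^m: x_1=\dots=x_{q-1}=0\}$. |
| $K_{pq}$ | $\max_{x\in Q_q}\lvert\partial_p^2\partial_q^2\mathcal L(\phi+x)\rvert$. |

## Appendix B: Preliminaries for the main proof

### 1. Variance of a smooth function on a hypercube

**Lemma 1** (Variance from curvature). *Equation (4) holds for every $r>0$ and every real function $\mathcal L$ that is $C^4$ on $\phi+[-r,r]^m$.*

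*Proof.* Translate so that $\phi=0$, and let $X$ be uniform on $[-r,r]^m$. The weight in Eq. (3) has $w''(t)=\frac{45}{2r^4}\big(t^2-\frac{r^2}{3}\big)$. From $\mathbb E[X_p^{2k}]=r^{2k}/(2k+1)$ we get

$$
\mathbb E[w(X_p)]=1,\qquad \mathbb E[X_p^2\,w(X_p)]=\frac{r^2}{7},\qquad \mathbb E[w''(X_p)]=0,\qquad \mathbb E[w''(X_p)^2]=\frac{45}{r^4}.
$$

*1. Projecting onto quadratics.* The variables $w''(X_1),\dots,w''(X_m)$ are independent and centered, hence orthogonal. Apply Bessel's inequality to $\mathcal L(X)-\mathbb E[\mathcal L(X)]$, and integrate the $p$-th term by parts twice in $x_p$. There are no boundary terms because $w(\pm r)=w'(\pm r)=0$. Thus

$$
\mathrm{Var}_r[\mathcal L]\ \ge\ \frac{r^4}{45}\sum_p\big(\mathbb E[w''(X_p)\,\mathcal L(X)]\big)^2=\frac{r^4}{45}\sum_p\big(\mathbb E[w(X_p)\,\partial_p^2\mathcal L(X)]\big)^2. \tag{B1}
$$

*2. Moving to the center.* Fix $p$ and put $g=\partial_p^2\mathcal L$. The last expectation in Eq. (B1) equals $\mathbb E[g(Y)]$, where $Y$ has density $w(x_p)$ relative to the law of $X$. The coordinates of $Y$ are independent and centered, with $\mathbb E[Y_q^2]\le r^2/3$.

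Let $Y^{(q)}=(0,\dots,0,Y_q,\dots,Y_m)$, so that $Y^{(1)}=Y$ and $Y^{(m+1)}=0$. The segment from $Y^{(q+1)}$ to $Y^{(q)}$ lies in $Q_q$, so Taylor's theorem gives

$$
\big|g(Y^{(q)})-g(Y^{(q+1)})-Y_q\,\partial_qg(Y^{(q+1)})\big|\le\tfrac12K_{pq}Y_q^2 .
$$

The linear term has mean zero, since $Y_q$ is centered and independent of $Y^{(q+1)}$. Taking expectations and summing over $q$ yields

$$
\big|\mathbb E[g(Y)]-g(0)\big|\le\frac{r^2}{6}\sum_qK_{pq}.
$$

Hence $|\mathbb E[g(Y)]|\ge\big(c_p-\frac{r^2}{6}\sum_qK_{pq}\big)_+$. Inserting this in Eq. (B1) proves Eq. (4). ∎

### 2. Derivatives of a parameterized circuit

**Lemma 2** (Derivative bounds). *For every loss as in Eq. (1),*

$$
c_p\le e_p\le\omega_p^2\|O\|,\qquad \max(K_{pq},e_{pq})\le\omega_p^2\omega_q^2\|O\|. \tag{B2}
$$

*If the circuit is uncorrelated, then also*

$$
K_{pq}\le e_{pq}\quad\text{for }q>p,\qquad K_{pq}\le\omega_p^2e_q\quad\text{for }q\le p. \tag{B3}
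$$

*Proof.* Since $|\mathrm{Tr}[\rho A]|\le\|A\|$, each derivative of $\mathcal L$ is bounded by the norm of the same derivative of $O_\theta$. Put $D_l=i[H_l,\cdot\,]$ and $\mathcal W_l(A)=e^{\theta_{\mathcal S(l)}D_l}(V_l^\dagger AV_l)$. The maps $e^{tD_l}$ and $\mathcal W_l$ are unitary conjugations, so they preserve norms, and

$$
O_\theta=\mathcal W_M\cdots\mathcal W_1(O).
$$

*1. Arbitrary circuits.* Subtracting a multiple of the identity from $H_l$ leaves $D_l$ unchanged and can make $\|H_l\|=\omega(H_l)/2$. Therefore $\|D_lA\|\le\omega(H_l)\|A\|$. By the product rule, each $\partial_p$ inserts one $D_l$ to the left of $\mathcal W_l$ and sums over $l\in\mathcal S^{-1}(p)$. It follows that

$$
\|\partial_{p_1}\cdots\partial_{p_k}O_\theta\|\le\omega_{p_1}\cdots\omega_{p_k}\|O\|
$$

for all $\theta$, which gives Eq. (B2).

*2. Uncorrelated circuits.* Let $\partial^a$ be a derivative involving only $\theta_1,\dots,\theta_q$, and let $\theta=\phi+x$ with $x\in Q_q$. On this slice $\mathcal W_1,\dots,\mathcal W_{q-1}$ do not depend on $x$. Since $D_q$ commutes with $e^{x_qD_q}$,

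$$
\partial^aO_\theta=\mathcal W_m\cdots\mathcal W_{q+1}\,e^{x_qD_q}(B) \tag{B4}
$$

for an operator $B$ independent of $x$. So $\|\partial^aO_\theta\|=\|B\|$ is constant on the slice and equals its value at $\phi$.

For $q>p$, take $\partial^a=\partial_p^2\partial_q^2$ to get $K_{pq}\le e_{pq}$. For $q\le p$, take $\partial^a=\partial_q^2$, so that $\|B\|=e_q$. Applying $\partial_p^2$ to Eq. (B4) inserts $D_p^2$ among the norm-preserving maps acting on $B$. Hence $K_{pq}\le\omega_p^2e_q$. ∎

## Appendix C: General variance lower bound

### 1. Formal statement

**Theorem 2** (Curvature guarantees variance, Formal). *Take a loss as in Eq. (1) and any center $\phi$. Define $\alpha_p$ and $\beta_p$ in either of the following ways.*

*(U) For an uncorrelated circuit,*

$$
\alpha_p=\frac16\Big(4\omega_p^2\sum_{q<p}e_q+\sum_{q>p}e_{pq}\Big),\qquad
\beta_p=\begin{cases}\frac23\,\omega_1^2e_1^2,&p=1,\\[2pt] \frac{32}{3}\,\omega_p^6\|O\|^2,&p>1.\end{cases}
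$$

*(C) For a circuit with arbitrary correlations,*

$$
\alpha_p=\frac83\,\|O\|\,\omega_p^2\sum_{q\ne p}\omega_q^2,\qquad \beta_p=\frac{32}{3}\,\omega_p^6\|O\|^2 .
$$

*Let $\Lambda$ be a non-empty set of indices with $c_p>0$, and suppose that*

$$
r^2\le r_{\rm patch}^2:=\min_{p\in\Lambda}\frac{3c_p^2}{8(2c_p\alpha_p+\beta_p)}. \tag{C1}
$$

*Then*

$$
\mathrm{Var}_r[\mathcal L]\ \ge\ \frac{r^4}{45}\sum_{p\in\Lambda}\Big[(c_p-\alpha_pr^2)^2-\beta_pr^2\Big]\ \ge\ \frac{r^4}{72}\sum_{p\in\Lambda}c_p^2 . \tag{C2}
$$

*Moreover, suppose that $\|O\|$ and all $\omega_q$ are in $\mathcal O(\mathrm{poly}(n))$, and that $c_p\in\Omega(1/\mathrm{poly}(n))$ for some $p$. Then there is a polynomial $P$ such that Eq. (C2) holds with $\Lambda=\{p\}$ for all $r\le1/(\sqrt m\,P(n))$. At this radius,*

$$
\mathrm{Var}_r[\mathcal L]\in\Omega\Big(\frac{1}{m^2\,\mathrm{poly}(n)}\Big). \tag{C3}
$$

*Technical notes.*

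1. Case (U) is Theorem 3 of Ref. [1], and case (C) with $|\Lambda|=1$ is its Theorem 4. Multiplying the numerator and denominator in Eq. (C1) by three gives the radii as displayed there.
2. Requiring $c_p>0$ loses nothing, since otherwise the radius is zero or undefined.
3. Reference [1] phrases the growth assumption as $\|H_l\|\in\mathcal O(\mathrm{poly}(n))$. This implies ours whenever each parameter drives polynomially many gates, and so always in case (U). In case (C), such a limit on sharing is implicit in Ref. [1]. Appendix E shows that Eq. (C3) can fail without it.

### 2. Proof of Theorem 2

*1. Comparing constants.* In both cases, Lemma 2 gives

$$
\frac16\sum_{q\ne p}K_{pq}\le\alpha_p,\qquad \frac13\,c_pK_{pp}\le\beta_p. \tag{C4}
$$

The first inequality holds term by term, by Eq. (B3) in case (U) and by Eq. (B2) in case (C). The second follows from $c_pK_{pp}\le\omega_p^6\|O\|^2$, except for $p=1$ in case (U), where we use $c_1K_{11}\le\omega_1^2e_1^2$.

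*2. Applying Lemma 1.* For $p\in\Lambda$, put $u=c_p-\alpha_pr^2$ and $v=K_{pp}r^2/6$. Equation (C1) ensures $0\le u\le c_p$. We have $(u-v)_+^2\ge u^2-2uv$: for $v\le u$ expand the square, and for $v>u$ the right side is non-positive. Together with Eq. (C4), this gives

$$
\Big(c_p-\frac{r^2}{6}\sum_qK_{pq}\Big)_+^2\ \ge\ (u-v)_+^2\ \ge\ u^2-2c_pv\ \ge\ u^2-\beta_pr^2 .
$$

Lemma 1 now yields the first inequality in Eq. (C2). The second follows because, by Eq. (C1),

$$
u^2-\beta_pr^2\ \ge\ c_p^2-(2c_p\alpha_p+\beta_p)r^2\ \ge\ \tfrac58\,c_p^2 .
$$

*3. Reading off the scaling.* Under the growth assumptions, Eq. (B2) shows that $c_p$, $\beta_p$ and $\alpha_p/m$ are polynomially bounded. For $\Lambda=\{p\}$, the lower bound on $c_p$ then gives $r_{\rm patch}\ge1/(\sqrt m\,P(n))$ for some polynomial $P$. Evaluating Eq. (C2) at $r=1/(\sqrt m\,P(n))$ proves Eq. (C3). ∎

### 3. Proof of Corollary 1

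If $r^2\sum_qK_{pq}\le c_p$, then the $p$-th term of Eq. (4) is at least $\frac{r^4}{45}\big(\frac56c_p\big)^2\ge\frac{r^4}{72}c_p^2$. By Eq. (B2), Eq. (5) implies this condition. ∎

## Appendix D: Application to the Trotterized ansatz

**Proposition 1** (Trotterized ansatz, Formal). *Let $U(\theta)=(e^{-i\theta_1H_1}\cdots e^{-i\theta_mH_m})^L$ and $\phi=0$. Suppose that:*

- *$O$ is a sum of $N_O$ Pauli strings of weight at most $\kappa$;*
- *each $H_k$ is a sum of Pauli strings of weight at most $\kappa$, at most $d$ of which act on any given qubit;*
- *$c_p\ge aN_OL^2$ for some $p$ and some $a>0$.*

*Then there is an $\eta>0$, depending only on $a,m,\kappa,d$, such that at $r=\eta/L$,*

$$
\frac{a^2\eta^4}{72}\,N_O^2\ \le\ \mathrm{Var}_r[\mathcal L]\ \le\ N_O^2 .
$$

*Proof.* The upper bound follows from $|\mathcal L|\le N_O$. For the lower bound we use the standard counting of nested local commutators (see, e.g., Ref. [13]).

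*1. Derivatives at the center.* The commutator of $H_k$ with a Pauli string of weight at most $j\kappa$ is a sum of at most $j\kappa d$ strings. Each has weight at most $(j+1)\kappa$ and a coefficient of modulus two. By induction, any $j$-fold nested commutator of generators with $O$ has norm at most $N_O\,j!\,(2\kappa d)^j$.

At $\theta=0$ every $\mathcal W_l$ is the identity, so a partial derivative of $O_\theta$ of order $j$ is a sum of $L^j$ such commutators, up to phases. Its norm is therefore at most $N_O\,j!\,b^j$, where $b=2\kappa dL$.

*2. Derivatives on the patch.* The loss is an entire function, so each fourth derivative equals its Taylor series at zero. If $mbr\le1/2$, then

$$
K_{pq}\le N_Ob^4\sum_{j\ge0}\frac{(j+4)!}{j!}(mbr)^j=\frac{24\,N_Ob^4}{(1-mbr)^5}\le768\,N_Ob^4 .
$$

Choose $\eta$ so that $4m\kappa d\,\eta\le1$ and $768\,m(2\kappa d)^4\eta^2\le a$. Then $r=\eta/L$ satisfies $mbr\le1/2$ and $r^2\sum_qK_{pq}\le aN_OL^2\le c_p$. Corollary 1 gives $\mathrm{Var}_r[\mathcal L]\ge c_p^2r^4/72\ge a^2\eta^4N_O^2/72$. ∎

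## Appendix E: Counter example: exponentially many gates sharing a parameter

Take $m=1$ and $M=2^n$, with all $V_l$ equal to the identity. Let $H_l=\sigma_x$ and $O=\sigma_z$ act on the first qubit, and let that qubit start in the state $(I+\epsilon\sigma_z)/2$ with $\epsilon=1/(4M^2)$. Then

$$
\mathcal L(\theta)=\epsilon\cos(2M\theta).
$$

At $\phi=0$ we have $\|O\|=\|H_l\|=c_1=1$, yet $\mathrm{Var}_r[\mathcal L]\le\epsilon^2=2^{-4n-4}$ for every $r$. For correlated circuits, the growth assumption behind Eq. (C3) must therefore be read as a bound on the frequencies $\omega_q$. The explicit bounds in Eq. (C2) hold regardless.
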